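# Rounded Muon: The Bit Cost of Descent from a Polar Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

SignMuon rounds the polar factor of a momentum matrix to its entrywise signs, and the resulting step can go uphill. We ask whether a better rounding, with the same bit or a few more, always descends. We allow every deterministic rule, including rules that choose all entries jointly with unlimited computation. One bit fails from size $14\times14$: there is a polar factor at which every sign matrix ascends for some gradient. For matrices with smaller dimension $n$, the least integer range that permits descent is $\sqrt n$ up to logarithmic factors. The optimal number of bits per entry is $\frac12\log_2n+O(\log\log n)$ in fixed point and $\log_2\log_2n+O(1)$ in floating point. No codebook of bounded size ensures positive alignment, even when fitted to each polar factor. These are worst-case results for exact polar factors.

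## 1 Introduction

Muon replaces a momentum matrix by its polar factor (Jordan, 2024). This discards the singular values without losing descent: the polar factor has positive inner product with every nonzero matrix that could have produced it. A distributed implementation must then write that direction in a small number of bits.

SignMuon uses entrywise signs and a majority vote (Mishra et al., 2026). Its stationarity bounds assume that the signed direction stays aligned with the momentum or the gradient. Some such assumption is needed, since the entrywise sign can ascend on a $4\times4$ linear objective (Smirnova and Kravatskiy, 2026).

That example leaves open whether the fault lies with the rule or with the format. The same packed buffer could carry any of $2^{mn}$ sign patterns. SignMuon's int8 collective even allocates a full byte to each entry. We therefore ask: **how many bits per entry must an update have before some rounding of the polar factor always descends?**

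Approximation bounds do not answer this question, because a descent direction can be far from the polar factor. For a $d\times d$ Hadamard matrix $H$, the factor $I_d\oplus H/\sqrt d$ has entries on two scales that differ by $\sqrt d$. Yet the ternary matrix $I_d\oplus H$ descends for every gradient with that factor.

We show that no sign rule works once both dimensions reach 14, and that no finite alphabet works in all dimensions. We determine the optimal width to leading order in fixed point, and within about four bits in floating point. The lower bound uses a polar factor that acts as the identity on most directions and as a random reflection on the rest. Descent on the first part leaves too few choices to follow the second.

The main text defines the model, states the bounds, and works through the $14\times14$ case. The remaining proofs are in the appendices.

## 2 Related work

**Signs after orthogonalization.** SignMuon and OLion (Wang et al., 2026) both sign a polar direction, and both have conditional convergence guarantees. The closest result to ours is due to Smirnova and Kravatskiy (2026). They give ascent examples for three placements of the entrywise sign. They also show that EF21 error feedback can fail on the polar output, although it succeeds on the gradient. Their examples are smaller than ours and concern specified algorithms. Our bounds cover all deterministic roundings of the polar output and all finite alphabets. Positivity of $Q^\top\operatorname{sign}(Q)$ also appears in the theory of almost Hadamard matrices (Banica et al., 2012).

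**Low precision and inexact updates.** Tang et al. (2025) analyze Muon with floating-point weights, gradients, and momentum. Gupta et al. (2025) and Su et al. (2026) quantize its stored state. Shulgin et al. (2025) and Qian and Richtárik (2026) derive rates from a bound on oracle error. These works give sufficient conditions or practical quantizers. We know of no earlier lower bound on the output format that holds for every rule.

**Discrepancy and counting.** Our upper bound is an application of the matrix discrepancy theorem of Kyng et al. (2020). Our count of Gram matrices uses the perceptron argument (Novikoff, 1962) as a compression scheme, in the spirit of Littlestone and Warmuth (1986). The main new ingredient is the lower-bound construction.

## 3 Rounded Muon

We consider $m\times n$ matrices with $m\ge n\ge2$; transposition covers the other shapes. We write $\langle X,S\rangle=\operatorname{tr}(X^\top S)$ and $\operatorname{sym}Y=(Y+Y^\top)/2$. The spectral and nuclear norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$, and $|\cdot|$ is the Euclidean norm. A compact singular value decomposition $X=U\Sigma V^\top$ defines $\operatorname{polar}(X)=UV^\top$. Logarithms have base two.

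### 3.1 Polar direction and rounding rule

An *alphabet* is a finite set $\mathcal A\subset\mathbb R$ with a nonzero element. A *rule* is any map $\mathcal R$ from polar factors to $\mathcal A^{m\times n}$. With $M_0=0$ and $0\le\beta<1$, it defines the method

$$
M_{t+1}=\beta M_t+(1-\beta)\nabla f(W_t),\qquad
W_{t+1}=W_t-\eta_t\mathcal R(\operatorname{polar}(M_{t+1})).
\tag{1}
$$

The scalar $\eta_t>0$ is unrestricted, so one scale per matrix is free. We call $\mathcal R$ a *descent rule* if $\langle X,\mathcal R(\operatorname{polar}(X))\rangle>0$ for every $X\ne0$.

For $Q$ with orthonormal columns, put

$$B(Q,S)=\operatorname{sym}(Q^\top S).$$

> **Lemma 1 (Worst-case alignment).**
> $$\inf_{\operatorname{polar}(X)=Q}\frac{\langle X,S\rangle}{\|X\|_*}=\lambda_{\min}(B(Q,S)).$$

*Proof.* These matrices are exactly $X=QH$ with $H\succ0$. They satisfy $\|X\|_*=\operatorname{tr}H$ and $\langle X,S\rangle=\operatorname{tr}(HB(Q,S))$. ∎

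We call $Q$ an *obstruction* for $\mathcal A$ if $\lambda_{\min}(B(Q,S))<0$ for every nonzero $S\in\mathcal A^{m\times n}$. At an obstruction, every rule either returns zero or strictly ascends for some full-rank gradient. Obstructions form an open set among matrices with orthonormal columns, because there are finitely many $S$.

### 3.2 Two number formats

Let $L^\star(m,n)$ be the least $L$ for which $\{-L,\dots,L\}$ admits a descent rule. The $b$-bit fixed-point alphabet is $\{-2^{b-1},\dots,2^{b-1}-1\}$. The floating-point alphabet with $E\ge1$ exponent bits and $F\ge0$ fraction bits is, in units of its least positive value,

$$
\{\pm j2^i:\ 0\le j<2^{F+1},\ 0\le i\le2^E-2\},
\tag{2}
$$

where $i$ and $j$ are integers. Its width is $1+E+F$. Let $b_{\rm fix}(m,n)$ and $b_{\rm fl}(m,n)$ be the least widths that admit a descent rule.

## 4 Rounding theory and communication

### 4.1 Alignment of arbitrary sign rules

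> **Theorem 2 (No sign rule descends).** The alphabet $\{-1,+1\}$ has an obstruction in every shape $m\ge n\ge14$.

Section 5 locates these obstructions next to a single plane rotation. An obstruction can also trap the method for all time.

> **Corollary 3 (Failure on strongly convex quadratics).** Suppose $\mathcal A$ has an $m\times n$ obstruction. For every rule over $\mathcal A$, there are a strongly convex quadratic $f$ and a nonoptimal $W_0$ such that, for every momentum and all positive step sizes, method (1) either never moves or satisfies
> $$f(W_T)-\min f=\Bigl(1+\sum_{t<T}\eta_t\Bigr)^2\bigl(f(W_0)-\min f\bigr)\quad\text{for all }T.$$

Appendix C.1 gives the quadratic.

### 4.2 Alphabet range and bit width

An integer combination $\sum_{a\in\mathcal A}c_aa$ has *weight* $\sum_a|c_a|$. Let $\gamma$ be the least positive value of a combination of weight at most 36. The *range* of $\mathcal A$ is

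$$\Lambda=\max_{a\in\mathcal A}|a|/\gamma\ \ge1.$$

Integers of magnitude at most $L$ have $\Lambda\le L$.

> **Theorem 4 (Every finite alphabet fails).** There is an absolute constant $C_0$ such that an alphabet of range $\Lambda$ has an obstruction whenever
> $$m\ge n\ge C_0\Lambda^2\log^2(4\Lambda)\log\log(4\Lambda).$$

The proof in Appendix A encodes $S+S^\top$ as a Gram matrix with small diagonal. There are few such matrices, and each can be positively aligned with only a small fraction of the random reflections. The next result, proved in Appendix B, goes in the opposite direction.

> **Theorem 5 (Rounding that preserves alignment).** Suppose each $x\in[-1,1]$ lies in an interval with endpoints in $\mathcal A$ and length at most $\max\{h,\delta|x|\}$. Put $\theta_r=4\sqrt{h^2r+\delta^2}$. For every polar factor $Q$ of rank $r$:
>
> 1. Some $S\in\mathcal A^{m\times n}$ satisfies $\langle X,S\rangle\ge(1-\theta_r)\|X\|_*$ for all $X$ with $\operatorname{polar}(X)=Q$.
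> 2. Some $S'\in\mathcal A^{m\times n}$ satisfies $\|S'-Q\|_{\rm op}\le\theta_m$.

Together, the two theorems answer our question.

> **Theorem 6 (The bit cost of descent).** There is an absolute $c>0$ such that, for large $n$ and uniformly in $m\ge n$,
> $$\frac{c\sqrt n}{\log n\,\sqrt{\log\log n}}\le L^\star(m,n)\le4\sqrt n+1,$$
> $$\tfrac12\log n-(1+o(1))\log\log n\le b_{\rm fix}(m,n)\le\tfrac12\log n+5,$$
> $$\log\log n-o(1)\le b_{\rm fl}(m,n)\le\log\log n+4+o(1).$$
> The floating-point upper bound uses three fraction bits in every dimension.

Thus the dynamic range must grow with the layer, while the relative precision can stay constant. Fitting the values to each matrix does not restore a constant width.

> **Theorem 7 (Adaptive codebooks).** For each $\ell$ there is $n(\ell)$ such that every shape $m\ge n\ge n(\ell)$ contains a $Q$ with $\lambda_{\min}(B(Q,S))\le0$ for all real $S$ having at most $\ell$ distinct entries.

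The proof in Appendix A.5 uses compactness and gives no estimate of $n(\ell)$.

### 4.3 Votes, sums, and repeated steps

Suppose all workers see the same polar factor, and each applies its own deterministic rule. Their binary majority vote is again a sign rule. Theorem 2 therefore holds for any number of workers.

An integer AllReduce could instead keep the sum and skip the threshold. Consider $P$ workers on the objective $f(W)=\langle X,W\rangle$, each observing only $\operatorname{polar}(X)$. In each of $T$ steps, every worker sends a matrix with entries in $\{-L,\dots,L\}$. The update is the exact sum times a constant step size. Workers are deterministic but may keep any memory, including accumulated rounding errors.

> **Corollary 8 (Range, workers, and steps).** A protocol that ensures $f(W_T)<f(W_0)$ for every $X\ne0$ exists if and only if $LPT\ge L^\star(m,n)$.

*Proof.* The sum of all messages is a rule over $\{-LPT,\dots,LPT\}$. Conversely, each integer in this set is a sum of $PT$ integers of magnitude at most $L$. ∎

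In particular, summed signs need $n^{1/2-o(1)}$ worker-steps before any progress is guaranteed.

## 5 A worked example

Let $G$ be the plane rotation by $\pi/4$, and let $Q_0=I_{12}\oplus G$. Suppose a sign matrix $S$ has $B=B(Q_0,S)\succeq0$. Write $B$ as the Gram matrix of vectors $v_1,\dots,v_{14}$.

**The identity block.** For $i,j\le12$, we have $B_{ij}=(S_{ij}+S_{ji})/2\in\{0,\pm1\}$ and $B_{ii}=1$. Any two of the unit vectors $v_1,\dots,v_{12}$ are therefore orthogonal or parallel. Choose from them an orthonormal basis $\{v_i:i\in J\}$ of their span.

**The cross terms.** For $i\le12$, there are $x,y\in\{\pm1\}^2$ with $(B_{i,13},B_{i,14})^\top=(x+G^\top y)/2$. The vector $G^\top y$ has length $\sqrt2$ and lies on a coordinate axis. Hence

$$B_{i,13}^2+B_{i,14}^2\ge1-1/\sqrt2.$$

**The rotation block.** Each entry of $G$ has magnitude $1/\sqrt2$. Bessel's inequality now gives

$$|J|\,(1-1/\sqrt2)\le B_{13,13}+B_{14,14}\le2\sqrt2.$$

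Thus $|J|\le4+4\sqrt2<10$, so $\operatorname{rank}B\le11$ and $\dim\ker B\ge3$.

None of the $2^{196}$ sign matrices has positive worst-case alignment at $Q_0$. Lemma 10 turns the three-dimensional kernel into strict ascent at nearby polar factors and in all larger shapes. This proves Theorem 2.

## 6 Conclusion

No other deterministic choice of signs from the polar factor can make SignMuon's alignment assumption automatic. Guaranteed descent costs about $\frac12\log n$ bits per entry in fixed point and $\log\log n$ bits in floating point. Two quantitative questions remain open: the logarithmic gap in $L^\star$, and the growth rate of the smallest unrestricted codebook. Appendix C.3 describes the methods that fall outside the lower bounds.

**Reproducibility statement.** No result depends on a numerical experiment. Beyond standard linear algebra, the numbered results use Weyl's integration formula and one discrepancy theorem, both stated where they are applied.

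## Appendix A. Lower bounds

### A.1 One update suits few polar factors

> **Lemma 9.** Let $q\ge2$, let $C\in\mathbb R^{q\times q}$ be nonzero, and let $V$ be Haar distributed on $O(q)$.
>
> 1. If $C$ is singular, then $\Pr[B(V,C)\succeq0]=0$.
> 2. If $q$ is even, then $\Pr[B(V,C)\succeq0]\le2^{-q(q-2)/4}$.

*Proof.* For part 1, fix a unit vector $x$ with $Cx=0$. Then $x^\top B(V,C)x=0$. If $B(V,C)\succeq0$, it follows that $B(V,C)x=0$, so $C^\top Vx=0$. The vector $Vx$ is uniform on the sphere and $\ker C^\top$ is a proper subspace. This event has probability zero.

For part 2, we may assume $C$ is invertible. Write $C=C_1H$ with $C_1$ orthogonal and $H\succ0$. The matrix $Z=V^\top C_1$ is Haar distributed, and the event is $ZH+HZ^\top\succeq0$. Multiplying by $Z^\top$ on the left and $Z$ on the right gives $HZ+Z^\top H\succeq0$. Adding the two inequalities gives

$$(Z+Z^\top)H+H(Z+Z^\top)\succeq0.$$

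Testing on the eigenvectors of $Z+Z^\top$ shows that $Z+Z^\top\succeq0$.

This is impossible when $\det Z=-1$, since $Z$ then has eigenvalue $-1$. On $SO(2d)$, where $q=2d$, Weyl's formula gives the eigenangles $\phi_1,\dots,\phi_d\in[0,\pi]$ a density proportional to $\prod_{i<j}(\cos\phi_i-\cos\phi_j)^2$ (Meckes, 2019, Chapter 3). The cosines $x_i$ therefore have density proportional to

$$\prod_{i<j}(x_i-x_j)^2\prod_i(1-x_i^2)^{-1/2}\quad\text{on }[-1,1]^d.$$

We need the mass of $[0,1]^d$. Substitute $x_i=(1+y_i)/2$. The first product contributes the factor $2^{-d(d-1)}$, while

$$\frac{dx}{\sqrt{1-x^2}}=\frac{dy}{\sqrt{(1-y)(3+y)}}\le\frac{dy}{\sqrt{1-y^2}}.$$

The mass is thus at most $2^{-d(d-1)}=2^{-q(q-2)/4}$. ∎

### A.2 From a kernel to strict ascent

> **Lemma 10.** Let $Q_0\in O(n_0)$ with $n_0\ge3$. Suppose every $S\in\mathcal A^{n_0\times n_0}$ with $B(Q_0,S)\succeq0$ has $\dim\ker B(Q_0,S)\ge3$. Then $\mathcal A$ has an obstruction in every shape $m\ge n\ge n_0$.

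*Proof.* **Padding.** Put $Q_1=Q_0\oplus I_{n-n_0}$. The leading block of $B(Q_1,S)$ is $B(Q_0,S')$, where $S'$ is the leading block of $S$. If $B(Q_1,S)\succeq0$, kernel vectors of this block extend by zeros to kernel vectors of the whole matrix. So $Q_1$ also satisfies the hypothesis.

**Invertible updates.** Fix an invertible $S\in\mathcal A^{n\times n}$ with $B(Q_1,S)\succeq0$, and set $Y=Q_1^\top S$. Choose an oriented three-dimensional subspace $\mathcal K\subseteq\ker B(Q_1,S)$, with orthogonal projection $\Pi$. Then $z^\top Yz=0$ on $\mathcal K$. For $a,b\in\mathbb R^n$, use the cross product in $\mathcal K$ to define

$$x=\Pi a\times\Pi b,\qquad\varphi_S(a,b)=a^\top Yx.$$

The polynomial $\varphi_S$ is not identically zero. To see this, take an oriented orthonormal basis $f_1,f_2,f_3$ of $\mathcal K$. Since $Yf_3\perp f_3$,

$$\varphi_S(f_1+tYf_3,f_2)=(1+tf_1^\top Yf_3)\bigl(f_1^\top Yf_3+t|Yf_3|^2\bigr),$$

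and $Yf_3\ne0$. There are finitely many such $S$, so one pair $(a,b)$ makes every $\varphi_S$ nonzero. Fix that pair and put $K=ab^\top-ba^\top$.

For each $S$, the vector $x$ is nonzero and orthogonal to $a$ and $b$. The vectors $\Pi a$ and $\Pi b$ are independent, so some $y\in\mathcal K$ has $a^\top y=0$ and $b^\top y=1$. For $z=x+ty$,

$$z^\top KYz=-t\varphi_S(a,b)-t^2a^\top Yy.$$

Choose $t$ to make this negative. For the orthogonal matrix $Q_2=Q_1\exp(-\epsilon K)$,

$$z^\top B(Q_2,S)z=\epsilon\,z^\top KYz+O(\epsilon^2)<0$$

when $\epsilon>0$ is small. Every $S$ with $\lambda_{\min}(B(Q_1,S))<0$ keeps that property for small $\epsilon$. Hence some nonempty open subset of $O(n)$ has $\lambda_{\min}(B(Q,S))<0$ for all invertible $S\in\mathcal A^{n\times n}$.

**Singular updates.** By Lemma 9, each nonzero singular $S$ has $B(Q,S)\succeq0$ only on a null set. Removing finitely many null sets from the open set leaves a square obstruction $Q$.

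**Rectangular shapes.** For $m>n$ and unit vectors $v\in\mathbb R^n$, $w\in\mathbb R^{m-n}$, the matrix

$$Q_\epsilon=\begin{pmatrix}Q\bigl(I-(1-\cos\epsilon)vv^\top\bigr)\\(\sin\epsilon)\,wv^\top\end{pmatrix}$$

has orthonormal columns. Split a nonzero $S$ into an upper block $S_1$ and a lower block $S_2$. If $S_1\ne0$, continuity gives $\lambda_{\min}(B(Q_\epsilon,S))<0$ for small $\epsilon$. If $S_1=0$, put $y=S_2^\top w$. Then

$$\lambda_{\min}(B(Q_\epsilon,S))=\tfrac12(\sin\epsilon)(v^\top y-|y|)$$

for small $\epsilon>0$. Choose $w$ so that these finitely many $y$ are all nonzero, and choose $v$ parallel to none of them. Then $Q_\epsilon$ is an obstruction. ∎

### A.3 Counting Gram matrices

> **Lemma 11.** Let $\tau\ge1$ and $s=\lceil4\tau^2\rceil$. Suppose distinct elements of $\mathcal E\subset[-\tau,\tau]$ differ by at least one. At most $[4e(1+p/s)]^{sp}$ positive semidefinite $p\times p$ matrices have all their entries in $\mathcal E$.

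*Proof.* Write such a matrix as $A_{ij}=\langle v_i,v_j\rangle$, so that $|v_i|^2\le\tau$. We encode row $j$ given the leading $(j-1)\times(j-1)$ block.

Start from $w=0$. While some $i<j$ has $|\langle v_j-w,v_i\rangle|\ge1/2$, add $\pm v_i/(2\tau)$ to $w$, using the sign of that inner product. Each step lowers $|v_j-w|^2$ by at least

$$\frac1{2\tau}-\frac1{4\tau}=\frac1{4\tau}.$$

The process stops within $s$ steps. At that point $w=(2\tau)^{-1}\sum_{l<j}c_lv_l$ for an integer vector $c$ with $\|c\|_1\le s$. For each $i<j$, the entry $A_{ji}$ is the unique element of $\mathcal E$ at distance less than $1/2$ from $(2\tau)^{-1}\sum_{l<j}c_lA_{li}$.

There are at most $2^s\binom{p+s}{s}\le[2e(1+p/s)]^s$ choices of $c$. There are at most $\tau+1\le2^s$ choices of $A_{jj}$. Multiply over the $p$ rows. ∎

### A.4 Proof of Theorem 4

Rescale $\mathcal A$ so that $\gamma=1$. Its elements then have magnitude at most $\Lambda$, and every nonzero combination of weight at most 36 has magnitude at least one. Let $k\ge5$ be the least integer with $2^{k-1}>12\Lambda$. Set

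$$\tau=18\Lambda,\quad s=\lceil4\tau^2\rceil,\quad t=\lceil8\log k\rceil,\quad q=8kst,\quad n_0=2qk=16k^2st.$$

Then $n_0=O(\Lambda^2\log^2(4\Lambda)\log\log(4\Lambda))$. We verify the hypothesis of Lemma 10 in dimension $n_0$.

**The polar factors.** Let $u\in\mathbb R^k$ be a unit vector proportional to $(2^{k-1},\dots,2,1)$. Let $D\in\mathbb R^{k\times(k-1)}$ have columns $e_i-2e_{i+1}$, so that $D^\top u=0$. For $V\in O(q)$, define the symmetric orthogonal matrix

$$Q_V=I_{2q}\otimes(I_k-uu^\top)+\begin{pmatrix}0&V\\V^\top&0\end{pmatrix}\otimes uu^\top.$$

For $S\in\mathcal A^{n_0\times n_0}$, put $N=S+S^\top$, and denote its $k\times k$ blocks by $N_{ab}$. If $Q_Vz=\pm z$, then

$$
2z^\top B(Q_V,S)z=\pm z^\top Nz.
\tag{3}
$$

Every $Q_V$ fixes the range of $I_{2q}\otimes D$. Therefore $B(Q_V,S)\succeq0$ implies

$$A(N):=(I_{2q}\otimes D)^\top N(I_{2q}\otimes D)\succeq0.$$

Let $\mathcal N$ be the set of matrices $N=S+S^\top$ with $S\in\mathcal A^{n_0\times n_0}$ and $A(N)\succeq0$. This set does not depend on $V$.

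**The compression $A(N)$ determines $N$.** Suppose $N,N'\in\mathcal N$ have $A(N)=A(N')$. Each block $Z$ of $N-N'$ satisfies $D^\top ZD=0$. The entries of $Z$ have weight at most 4, and those of $ZD$ have weight at most 12.

Consider any vector $x$ with $D^\top x=0$ whose entries have weight at most 12. Then $x_i=2^{k-i}x_k$ and $|x_1|\le12\Lambda<2^{k-1}$. Thus $|x_k|<1$, which forces $x_k=0$ and $x=0$.

Applying this to the columns of $ZD$ gives $ZD=0$. Applying it to the rows of $Z$ then gives $Z=0$.

**There are few possible $N$.** The entries of $A(N)$ have weight at most 18. Such values lie in $[-\tau,\tau]$, and distinct ones differ by at least one. The matrix $A(N)$ has size less than $n_0$, so Lemma 11 gives

$$|\mathcal N|\le[4e(1+16k^2t)]^{sn_0}.$$

Since $k^2\le2^{t/4}$ and $t\ge19$, the bracket is at most $185\,t\,2^{t/4}\le2^{t-1}$. Also $sn_0(t-1)=q^2/4-2qks$. Hence

$$
|\mathcal N|<2^{q(q-2)/4}.
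\tag{4}
$$

**They cannot cover every $V$.** For $N\in\mathcal N$, define $C(N)\in\mathbb R^{q\times q}$ by $C(N)_{ab}=u^\top N_{a,q+b}\,u$. By (4), Lemma 9, and a union bound, we can fix $V$ such that

$$
N\in\mathcal N\ \text{ and }\ B(V,C(N))\succeq0\quad\Longrightarrow\quad C(N)=0.
\tag{5}
$$

Now suppose $B=B(Q_V,S)\succeq0$, so that $N\in\mathcal N$. For $x\in\mathbb R^q$, the vectors $z_\pm=(Vx,\pm x)\otimes u$ satisfy $Q_Vz_\pm=\pm z_\pm$. By (3),

$$z_+^\top Bz_++z_-^\top Bz_-=\tfrac12\bigl(z_+^\top Nz_+-z_-^\top Nz_-\bigr)=2x^\top V^\top C(N)x.$$

The left side is nonnegative for every $x$, so (5) gives $C(N)=0$. Both terms on the left then vanish. Thus every $z_+$ lies in $\ker B$, and $\dim\ker B\ge q\ge3$. Lemma 10 completes the proof. ∎

### A.5 Proof of Theorem 7

Let $Q_1,Q_2,\dots$ enumerate a countable set that is dense in every $O(d)$. It suffices to prove the claim for one matrix $Q_1\oplus\dots\oplus Q_t$. Appending an identity block and zero rows then gives all larger shapes, because a principal submatrix of a positive definite matrix is positive definite.

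Suppose the claim fails for every $t$. Taking diagonal blocks gives numbers $a_1^t,\dots,a_\ell^t$ and, for each $i\le t$, a nonzero matrix $S_{t,i}$ with entries among those numbers and $B(Q_i,S_{t,i})\succ0$.

Define $\rho_{jl}^t=a_j^t/|a_l^t|$ when $a_l^t\ne0$ and $|a_j^t|\le|a_l^t|$, and set $\rho_{jl}^t=0$ otherwise. Pass to a subsequence on which all $\ell^2$ ratios converge. Let $\mathcal A$ be the finite set of limits.

Fix $i$ and divide $S_{t,i}$ by its largest absolute entry. A further subsequence converges to a nonzero matrix $S$ with entries in $\mathcal A$ and $B(Q_i,S)\succeq0$. So no $Q_i$ is an obstruction for $\mathcal A$. By Theorem 4, however, the obstructions form a nonempty open subset of some $O(d)$. This contradicts density. ∎

## Appendix B. Upper bounds and bit widths

### B.1 Proof of Theorem 5

We use Theorem 1.4 of Kyng et al. (2020). For independent real random variables $\xi_i$ with finite support and vectors $w_i$, there are outcomes $s_i$ in the supports such that

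$$
\Bigl\|\sum_i(s_i-\mathbb E\xi_i)w_iw_i^\top\Bigr\|_{\rm op}
\le4\Bigl\|\sum_i\operatorname{Var}(\xi_i)(w_iw_i^\top)^2\Bigr\|_{\rm op}^{1/2}.
\tag{6}
$$

Let the $\xi_{ij}$ be independent, with mean $Q_{ij}$, and supported on the endpoints of the interval containing $Q_{ij}$. Then $\operatorname{Var}(\xi_{ij})\le(h^2+\delta^2Q_{ij}^2)/4$.

Take any $U\in\mathbb R^{m\times a}$ and $V\in\mathbb R^{n\times b}$ with orthonormal columns, and denote their rows by $u_i^\top$ and $v_j^\top$. Define

$$w_{ij}=\sqrt{|u_i||v_j|}\,\begin{pmatrix}u_i/|u_i|\\v_j/|v_j|\end{pmatrix},$$

with $w_{ij}=0$ if either row vanishes. The upper right block of $w_{ij}w_{ij}^\top$ is $u_iv_j^\top$, and

$$(w_{ij}w_{ij}^\top)^2\preceq4\bigl(|v_j|^2u_iu_i^\top\oplus|u_i|^2v_jv_j^\top\bigr).$$

We have $\sum_j|v_j|^2=b$, $|v_j|\le1$, $\sum_jQ_{ij}^2\le1$, and $\sum_iu_iu_i^\top=I$. Therefore

$$\sum_{i,j}(h^2+\delta^2Q_{ij}^2)|v_j|^2u_iu_i^\top\preceq(h^2b+\delta^2)I.$$

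The other block is bounded in the same way, with $a$ in place of $b$. Taking the upper right block in (6) yields $S\in\mathcal A^{m\times n}$ with

$$\|U^\top(S-Q)V\|_{\rm op}\le\theta_{\max\{a,b\}}.$$

Part 2 follows with $U=I_m$ and $V=I_n$. For part 1, choose $Q=UV^\top$ with $a=b=r$. Every $X$ with this polar factor equals $UHV^\top$ for some $H\succ0$. Hence

$$\langle X,S\rangle=\operatorname{tr}H+\langle H,U^\top(S-Q)V\rangle\ge(1-\theta_r)\|X\|_*.\qquad∎$$

### B.2 Proof of Theorem 6

**Fixed point.** The scaled alphabet $\{-L,\dots,L\}/L$ has $h=1/L$ and $\delta=0$. Theorem 5 gives a descent rule once $L>4\sqrt n$. For large $n$, Theorem 4 gives an obstruction when $L\le c\sqrt n/(\log n\sqrt{\log\log n})$. This proves the bounds on $L^\star$.

A $b$-bit descent rule requires $2^{b-1}\ge L^\star$. Conversely, $b=\lceil\frac12\log n\rceil+4$ gives $2^{b-1}-1>4\sqrt n$.

**Floating point.** The elements of (2) are integers of magnitude below $2^{F+2^E-1}$. A descent rule of width $b=1+E+F$ therefore requires

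$$2^{b-1}\ge F+2^E-1\ge\log L^\star=(\tfrac12-o(1))\log n.$$

This is the lower bound. For the upper bound, divide (2) by $2^{F+2^E-2}$. The result satisfies the hypothesis of Theorem 5 with $h=2^{-(F+2^E-2)}$ and $\delta=2^{-F}$. For $F=3$,

$$
\theta_r=\tfrac12\sqrt{1+r\,4^{\,2-2^E}}\le1/\sqrt2
\qquad\text{whenever }2^E\ge2+\tfrac12\log r.
\tag{7}
$$

The least such $E$ for $r=n$ gives width at most $4+\log(4+\log n)$. ∎

## Appendix C. Optimization consequences and scope

### C.1 Proof of Corollary 3

Let $Q$ be an obstruction and put $S=\mathcal R(Q)$. If $S=0$, take $f(W)=\frac12\langle W,W\rangle$ and $W_0=Q$.

Otherwise, choose $X$ with polar factor $Q$ and $\langle X,S\rangle<0$. The familiar BFGS formula gives a self-adjoint operator

$$\mathcal H(Z)=Z-\frac{\langle S,Z\rangle}{\langle S,S\rangle}S+\frac{\langle X,Z\rangle}{|\langle X,S\rangle|}X$$

with $\mathcal H(-S)=X$. It is positive definite, because the first two terms project onto $S^\perp$ and the last is a positive semidefinite term whose quadratic form is positive at $S$.

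Take $f(W)=\frac12\langle W,\mathcal H(W)\rangle$ and $W_0=-S$. At a point $-cS$ with $c>0$, the gradient is $cX$. By induction, every momentum $M_{t+1}$ is a positive multiple of $X$, and $W_T=-(1+\sum_{t<T}\eta_t)S$. ∎

### C.2 Removing the alignment assumption with a wider format

Take $F=3$ and $2^E\ge2+\frac12\log m$. Let $S'$ be the rounding of $\operatorname{polar}(X)$ from part 2 of Theorem 5, and put $D=S'/(1+1/\sqrt2)$. By (7) and nuclear–spectral duality,

$$\|D\|_{\rm op}\le1,\qquad\langle X,D\rangle\ge(3-2\sqrt2)\|X\|_*.$$

These are the only properties of the direction used in the proof of the single-matrix momentum theorem of Mishra et al. (2026). That theorem assumes a lower-bounded, spectrally smooth objective and conditionally unbiased gradients of bounded variance. With $\eta\propto T^{-3/4}$ and $\beta=1-T^{-1/2}$, it gives

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(W_t)\|_*=O(T^{-1/4}).$$

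A single worker using this rounding therefore attains that rate without an alignment assumption. For $m\le2^{28}$, the required values fit in the one-byte E4M3 format (Micikevicius et al., 2022). This is an existence statement, and we make no claim about the cost of computing the rounding.

### C.3 Scope of the lower bounds

**Conditioning.** The bad gradients need not become worse conditioned as the dimension grows. Suppose $\mathcal A$ has square obstructions in every size at least $n_1$. Fix one for each size in $[n_1,2n_1)$. For each nonzero update of that size, fix an ascent gradient of spectral norm one. For the zero update, use the obstruction itself.

Write $n\ge n_1$ as a sum of these sizes, and let $Q$ be the corresponding direct sum, padded with zero rows. Given $S$, assemble $X$ from the gradients assigned to its diagonal blocks. Then $\operatorname{polar}(X)=Q$ and $\langle X,S\rangle\le0$, with strict inequality for sign matrices. Only finitely many blocks occur, so the condition number of $X$ is bounded in terms of $\mathcal A$ alone.

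**Newton–Schulz iterations.** If a rule is constant on a neighborhood of an obstruction in $\mathbb R^{m\times n}$, its failure persists for every sufficiently accurate polar solver. A coarse solver retains information about the singular values, and our bounds do not cover rules that exploit it.

**Other methods.** The rule must be deterministic, must see only the polar factor, and must produce an update that itself lies in the alphabet. Taking $\operatorname{sign}(X)$ uses more information and always descends. Unbiased random signs descend in expectation. Blockwise scales, or a decoder that rotates the message, produce updates outside the alphabet.

**Constants.** Theorem 2 applies at ordinary layer sizes. The constants in Theorem 4 are not optimized: for int8, its proof starts near $n=1.4\times10^{12}$. That theorem identifies the growth rate and does not predict an int8 failure in present networks.
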